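# An entropy law for network recovery from voter model dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the diversity of opinions affects the recovery of a latent directed Erdős–Rényi graph $G^*\sim\mathcal G(n,p)$ from voter model trajectories. For $(n\log n)^{-1/2}\ll p\le n^{-\delta}$, the answer is governed by one statistic $\mathsf H$: the amount of opinion entropy, truncated at frequency $1/(np)$, that the dynamics destroy. The number of opinions is arbitrary, and the initial configurations may be chosen adaptively. Each nat of $\mathsf H$ yields $n/p$ nats of information about $G^*$ until $\mathsf H=np^2\log(1/p)$, where the recoverable fraction of edges jumps from $0$ to $1$. Exact recovery has its threshold at
$$\mathsf H=np^2\Big(\sqrt{\log (n^2)}+\sqrt{\log (n^2p)}\Big)^2 .$$
One efficient algorithm attains both thresholds. In particular, for a single trajectory started from distinct opinions, the exact recovery threshold is $p=(2-\sqrt3)/\sqrt n$ and the partial recovery threshold is $p=1/\sqrt n$.

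## 1 Introduction and main results

In the voter model on a directed graph, all vertices simultaneously and independently copy the opinion of a uniformly chosen out-neighbor, once per round. (A vertex without out-neighbors keeps its opinion.) Du, Ha and Solé-Pi [DHS25] studied the recovery of $G^*\sim\mathcal G(n,p)$ from $M$ trajectories of length $T$, started from uniformly random binary opinions. They proved that the threshold for exact recovery is $M\min\{T,n\}\asymp n^2p^2\log n$.

With more opinions it is easier to tell who copied whom, but opinions also become extinct more quickly. This leads to our question: how much is diversity of opinion worth to an observer who wants to learn the network? We show that its value is measured, including the leading constant, by entropy.

Write $d=np$ and $\mathsf L=np^2\log n$. We assume that, for a fixed $\delta>0$,
$$p\le n^{-\delta},\qquad \mathsf L\to\infty. \tag{1.1}$$
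The second condition describes the range in which a bounded number of binary trajectories is insufficient for exact recovery.

A *configuration* is a vector $\mathbf x\in\mathbb N^n$. Let $\hat\rho_k(\mathbf x)$ be the fraction of vertices with opinion $k$, and define the *truncated entropy*
$$H(\mathbf x):=\sum_k\hat\rho_k(\mathbf x)\log\min\{1/\hat\rho_k(\mathbf x),\,d\}.$$
The data $\mathbf X$ consist of trajectories $(\mathbf x_m^{(t)})_{0\le t\le T}$, $1\le m\le M$, where $T\le\infty$. Each $\mathbf x_m^{(0)}$ is chosen by a possibly randomized rule, which may use the earlier trajectories but has no other access to $G^*$. The *dissipated entropy* is
$$\mathsf H:=\sum_{m=1}^M\big(H(\mathbf x_m^{(0)})-H(\mathbf x_m^{(T)})\big), \tag{1.2}$$
where the subtracted term is zero if $T=\infty$. The two critical values are
$$\mathsf H_{\rm part}:=np^2\log(1/p),\qquad \mathsf H_{\rm ex}:=np^2\Big(\sqrt{\log (n^2)}+\sqrt{\log(n^2p)}\Big)^2 .$$
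Both have order $\mathsf L$. We work on this scale, by requiring that for some fixed $B$ the rule always ensures
$$\sum_{m=1}^M\big(1+H(\mathbf x_m^{(0)})\big)\le B\,\mathsf L. \tag{1.3}$$

In the theorems below, (1.1) and (1.3) are assumed, $\varepsilon\in(0,1)$ is fixed, and probabilities include the randomness of $G^*$. We identify a graph with its edge set, and "w.h.p." means with probability $1-o(1)$. We begin with the positive result.

**Theorem 1.1.** *There is an estimator $\widehat G$, computable in $\widetilde O(n^4p^2)$ time, such that*
$$\mathbb P\big[\mathsf H\ge(1+\varepsilon)\mathsf H_{\rm ex},\ \widehat G\ne G^*\big]\to0$$
*and, for some $c=c(\varepsilon,\delta)>0$,*
$$\mathbb P\big[\mathsf H\ge(1+\varepsilon)\mathsf H_{\rm part},\ |\widehat G\triangle G^*|>n^{-c}\cdot n^2p\big]\to0 .$$

The next two results show that neither constant can be improved.

**Theorem 1.2.** *Every estimator $\widetilde G$ satisfies $\mathbb P[\mathsf H\le(1-\varepsilon)\mathsf H_{\rm ex},\ \widetilde G=G^*]\to0$.*

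**Theorem 1.3.** *Suppose that $\mathsf H\le(1-\varepsilon)\mathsf H_{\rm part}$ w.h.p. Then the mutual information between the graph and the data is*
$$I(G^*;\mathbf X)=\frac np\,\mathbb E[\mathsf H]+o(n^2p\log n). \tag{1.4}$$
*Moreover, every estimator $\widetilde G$ with $O(n^2p)$ edges satisfies $\mathbb E|\widetilde G\cap G^*|=o(n^2p)$.*

We say that *partial recovery is impossible* when the last conclusion holds. *Almost-exact recovery* means that $|\widehat G\triangle G^*|=o(n^2p)$ w.h.p. Exact recovery is *possible* if some estimator succeeds w.h.p., and *impossible* if every estimator fails w.h.p.

**Corollary 1.4.** *Assume (1.1), and let $T=\infty$ and $q=q(n)\ge2$.*

*(i) For independent uniform initial opinions in $[q]$, efficient exact recovery is possible if $M\log\min\{q,d\}\ge(1+\varepsilon)\mathsf H_{\rm ex}$. Efficient almost-exact recovery is possible if $M\log\min\{q,d\}\ge(1+\varepsilon)\mathsf H_{\rm part}$.*

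*(ii) For every adaptive rule with opinions in $[q]$, exact recovery is impossible if $M\log\min\{q,d\}\le(1-\varepsilon)\mathsf H_{\rm ex}$. Partial recovery is impossible if $M\log\min\{q,d\}\le(1-\varepsilon)\mathsf H_{\rm part}$.*

Thus one trajectory with $2^j$ opinions is worth $j$ binary trajectories, until $2^j$ reaches the degree. This limits what a single trajectory can reveal.

**Corollary 1.5.** *Let $p=c/\sqrt n$ with $c>0$ fixed. Observe one trajectory, started from $n$ distinct opinions, until consensus.*

*(i) Exact recovery is possible if $c<2-\sqrt3$ and impossible if $c>2-\sqrt3$.*

*(ii) Almost-exact recovery is possible if $c<1$, and partial recovery is impossible if $c>1$.*

*If the trajectory is stopped at time $\lfloor n^\beta\rfloor$, where $\frac12<\beta\le1$, both critical values of $c$ are multiplied by $\sqrt{2\beta-1}$.*

These results bear on two points in [DHS25]. Section 1.4 of that paper asks whether non-uniform or adaptive initializations help. For complete trajectories in the range (1.1), Corollary 1.4 shows that they do not even improve the leading constant. That paper also states, in a remark without proof, that $M\min\{T,n\}=\omega(n^2p^2)$ suffices for almost-exact recovery, and conjectures that this is the threshold. Corollary 1.4 with $q=2$ shows that an additional factor $\log(1/p)$ is necessary. The theorems of [DHS25] are not affected.

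### 1.1 Background and related work

**Learning from dynamics.** The closest work is [DHS25], which treats two opinions and locates the exact recovery threshold up to constants. Vojnović and Zhou [VZ22] bound the error in estimating the transition matrix of a binary voter model from independent trajectories. Chosen initial opinions are studied for deterministic majority dynamics in [CEPT24], and mutual information is used to study network reconstruction in [MLT+25, MBK26]. Nguyen [Ngu26] determines how many random colors are needed to recover a graph from the colors seen by a random walk, which is a different observation model. We know of no earlier recovery threshold for the voter model with many opinions.

**Entropy under neutral drift.** The decay of diversity in the multi-state voter model is studied in [SBP12]. For the Wright–Fisher diffusion with two alleles, it is classical that the mean absorption time is proportional to the initial entropy (see [KO69]). With more alleles, entropy is known to dissipate at a rate proportional to the number of segregating alleles [WF]. Lemma 2.3 is a version of that identity on graphs, uniform in the number of opinions. Our contribution is to show that the same quantity determines the information about the graph.

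### 1.2 Heuristics and challenges

This subsection is informal and is not used in the proofs.

**Interpretation of the thresholds.** Consider a round with $K$ opinions, all of frequency $\rho_k\gg1/d$. A vertex $a$ draws its next opinion approximately from $\rho$. Adding an edge $(a,b)$ shifts this law by $(\delta_{x_b}-\rho)/d$. The resulting $\chi^2$-divergence is $(1/\rho_{x_b}-1)/d^2$, whose average over $x_b\sim\rho$ is $(K-1)/d^2$.

In the same round, $\rho_k$ moves with mean zero and variance about $\rho_k(1-\rho_k)/n$. The entropy therefore drops on average by $(K-1)/(2n)$. The ratio of the two rates does not depend on the configuration, so every pair $(a,b)$ accumulates signal-to-noise ratio $V=2n\mathsf H/d^2$.

The data should then resemble observations of $\sqrt V\,G^*_{ab}$ in standard Gaussian noise. In that model (see [BNST18]), the two thresholds are
$$\sqrt V=\sqrt{2\log(1/p)}\qquad\text{and}\qquad\sqrt V=\sqrt{2\log (n^2)}+\sqrt{2\log(n^2p)}.$$
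They correspond to $\mathsf H_{\rm part}$ and $\mathsf H_{\rm ex}$.

**Key challenges in the analysis.** The Gaussian approximation fails for opinions of frequency $O(1/d)$, and in Corollary 1.5 every opinion starts in this range. One expects a positive fraction of the edges $(a,b)$ to be used while $b$ is the only out-neighbor of $a$ with its opinion. An observer who knew the rest of the graph would detect these edges with certainty. The usual oracle argument is therefore unavailable for Theorem 1.3. In addition, Theorem 1.2 concerns polynomially rare events on one shared trajectory, whose global evolution we control only with probability $1-o(1)$.

### 1.3 Technical overview

We regularize the entropy at two scales, one slightly above $1/d$ and one slightly below. Both versions dissipate $\mathsf H+o(\mathsf L)$, and the difference of their dissipation rates bounds the effect of rare opinions.

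The estimator counts apparent copying events, weighted by the inverse frequency of the copied opinion. Three ideas come from [DHS25]: conditioning a constant number of rounds back, splitting a classifier into martingale and drift parts, and passing from global to local frequencies by iterated concentration.

For Theorem 1.2, as in [DHS25], we find a local modification of $G^*$ with larger posterior probability. We do so by a truncated second moment argument for tilted likelihood ratio martingales, in the style of [Ber17].

For Theorem 1.3, we add just enough Gaussian side information for our algorithm to succeed. Partial knowledge of $G^*$ would make some of that information redundant, leaving too little to explain the success. This adapts the area argument for all-or-nothing transitions [RXZ19, NZ20].

### 1.4 Extensions and further questions

Condition (1.3) excludes experiments with very many short trajectories. It would be interesting to find the sharp threshold when $T=1$ and $q\asymp d$, where rare opinions carry most of the information. For undirected graphs we expect both critical entropies to be halved. We do not treat that case, or constant $p$.

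## 2 Preliminaries

We write "w.o.p." for probability $1-n^{-\omega(1)}$. The out-neighborhood of $a$ is $\mathrm N_a$, its size is $d_a$, and $P(a,b)=\mathbf 1\{b\in \mathrm N_a\}/d_a$. Constants may depend on $\delta,B,\varepsilon$. Error terms have deterministic bounds, uniform over vertices, rounds, configurations, and the admissible graphs defined below. By (1.1), $d\ge\sqrt{n/\log n}$ for large $n$.

### 2.1 Duality to coalescing random walks

Condition on the configuration $\mathbf z$ at time $t-j$, and trace the opinions of $u$ and $v$ at time $t$ backwards. This gives two $j$-step random walks with transition matrix $P$, which move independently until they meet and together afterwards. The two opinions are the values of $\mathbf z$ at their endpoints.

### 2.2 Properties of random graphs

**Definition 2.1.** A graph is *admissible* if:

(i) all in-degrees and out-degrees differ from $d$ by at most $dn^{-1/5}$;

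(ii) $|\mathrm N_u\cap \mathrm N_v|\le\mathsf L\log^2n$ for $u\ne v$;

(iii) $\|P-J/n\|_{\rm op}\le n^{-1/5}$, where $J$ is the all-ones matrix.

Let $\pi$ be a stationary distribution of $P$, and put $\rho_k(\mathbf x):=\pi(\{v:x_v=k\})$.

**Lemma 2.2.** *The graph $G^*$ is admissible w.o.p. Every admissible graph has the following properties.*

*(a) We have $\pi(v)=(1+O(n^{-1/5}))/n$, and $P^j(u,v)=(1+O(n^{-10}))\pi(v)$ for $j\ge60$. In particular, $\rho_k=(1+O(n^{-1/5}))\hat\rho_k$.*

*(b) Let $\mathbf y$ be obtained from $\mathbf x$ in one round. Write $\rho_k=\rho_k(\mathbf x)$ and $\Delta_k=\rho_k(\mathbf y)-\rho_k$. Then*
$$\mathbb E\Delta_k=0,\qquad \mathbb E\Delta_k^2=(1+O(n^{-1/5}))\frac{\rho_k(1-\rho_k)}n,\qquad \mathbb E\Delta_k^4=O(\rho_k^2/n^2).$$

*(c) From any configuration, consensus is reached w.o.p. by time $\lceil n\log^2n\rceil$.*

The proof is in Appendix A. By (c), freezing each trajectory at time $\lceil n\log^2n\rceil$ changes the data with probability $n^{-\omega(1)}$. Since there are at most $2^{n^2}$ graphs, it changes $I(G^*;\mathbf X)$ by $O(1)$. We may therefore assume $T\le\lceil n\log^2n\rceil$. Unless stated otherwise, **we now fix an admissible $G^*$**.

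### 2.3 Key lemmas regarding voter model dynamics

Number the pairs $(m,t)$, $0\le t<T$, lexicographically as *rounds* $r=1,\dots,N$. Round $(m,t)$ has *input* $\mathbf x=\mathbf x_m^{(t)}$ and *output* $\mathbf y=\mathbf x_m^{(t+1)}$. Let $\mathcal F_r$ be generated by the data up to and including its input. Given $\mathcal F_r$, the $y_a$ are independent, with laws
$$f_a(k):=|\{u\in \mathrm N_a:x_u=k\}|/d_a .$$

Put $t_*=120$. A round is *regular* if $t\ge t_*$. Its *reference configuration* is then $\mathbf z=\mathbf x_m^{(t-t_*)}$, and $\mathbb P_r,\mathbb E_r$ denote conditioning on the data up to and including $\mathbf z$. **In a regular round, $\rho_k$ and $\hat\rho_k$ are evaluated at $\mathbf z$**, and $k$ ranges over the opinions present in $\mathbf z$. We have
$$n\mathsf L=d^2\log n,\qquad N=O(d^2\log^3n),\qquad \#\{\text{irregular rounds}\}\le t_*M=O(dp\log n). \tag{2.1}$$
Set
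$$\theta:=\frac{\log^{10}n}{d},\qquad \zeta:=\frac1{\log^{4}n},\qquad \mu:=\frac{\log^3n}{n}.$$
Then $\zeta N=o(d^2)$ and $\mu N=o(d)$. Call $k$ *common* if $\hat\rho_k\ge\theta$, and *rare* otherwise. Define
$$\kappa(\mathbf z):=\sum_{k\text{ common}}(1-\rho_k),\qquad \sigma(\mathbf z):=\sum_{k\text{ rare}}\min\{1,\rho_kd\log n\},$$
and write $\kappa_r,\sigma_r$ for their values in round $r$. There are at most $\kappa_r+1$ common opinions. Sums involving $\kappa_r$, $\sigma_r$ or $\mathbb E_r$ run over regular rounds. Finally, let
$$V:=\frac{2\max\{\mathsf H,0\}}{np^2}\in[0,2B\log n].$$

**Lemma 2.3 (Entropy dissipation).** *We have*
$$\mathbb E\Big|\sum_r\kappa_r-2n\mathsf H\Big|=o(d^2\log n),\qquad \mathbb E\sum_r\sigma_r=o(d^2\log n).$$

Since $\kappa_r\ge0$, we may replace $2n\mathsf H$ by its positive part $d^2V$. By Markov's inequality, there is an event $\mathcal G_{\rm ED}$ of probability $1-o(1)$ on which
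$$\sum_r\kappa_r=d^2V+o(d^2\log n),\qquad\sum_r\sigma_r=o(d^2\log n). \tag{2.2}$$

**Lemma 2.4 (Local frequencies).** *In every regular round the following hold.*

*(a) For $u\ne v$,*
$$\mathbb P_r[x_u=k]=(1+O(n^{-10}))\rho_k,\qquad\mathbb P_r[x_u=x_v=k]=\rho_k^2+O(\mu\rho_k).$$
*Consequently, $\mathbb E_r(f_a(k)-\rho_k)^2=\rho_k(1-\rho_k)/d_a+O(\mu\rho_k)$.*

*(b) For a suitable constant $C$, let $\mathcal G_r$ be the event that $|f_a(k)/\rho_k-1|\le C\zeta$ for all $a$ and all common $k$. Then $\mathcal G_r$ holds w.o.p. under $\mathbb P_r$.*

*(c) If $b\in \mathrm N_a$, then $\mathbb E_r[\mathbf 1\{x_b\text{ rare}\}/f_a(x_b)]=O(\sigma_r)$.*

**Lemma 2.5 (Averaging over time).** *For each regular round, let $Y_r$ be a function of $(\mathbf z,\mathbf x)$ with $|Y_r|\le b$. Let $b,v>0$ be deterministic. Then w.o.p., either $\sum_r\mathbb E_rY_r^2>v$, or*
$$\max_j\Big|\sum_{r\le j}(Y_r-\mathbb E_rY_r)\Big|\le\sqrt v\log n+b\log^2n .$$

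These three lemmas are proved in Appendix B. We often use the following consequence. Suppose that $0\le Y_r\le2d$ and $\mathbb E_rY_r=O(\kappa_r+\sigma_r+1)$. On $\mathcal G_{\rm ED}$ we can take $v=O(d^3\log^3n)$. Hence, on $\mathcal G_{\rm ED}$ and outside an event of probability $n^{-\omega(1)}$,
$$\max_j\Big|\sum_{r\le j}(Y_r-\mathbb E_rY_r)\Big|=o(d^2). \tag{2.3}$$

## 3 Proof of Theorem 1.1

### 3.1 The recovery algorithm

**Algorithm 1.**

1. Compute $V$ from the data.
2. For all $a\ne b$, compute
$$\mathcal S_{ab}:=\frac1d\sum_{r\text{ regular}}\mathbf 1\{x_b\text{ common}\}\Big(\frac{\mathbf 1\{y_a=x_b\}}{\hat\rho_{x_b}}-1\Big).$$
3. Subtract the median of these $n(n-1)$ numbers from each of them, obtaining $\overline{\mathcal S}_{ab}$.
4. Return $\widehat G:=\{(a,b):\overline{\mathcal S}_{ab}>V/2+\log(1/p)\}$.

The running time is $\widetilde O(n^2N)=\widetilde O(n^4p^2)$. The analysis rests on the following estimate, in which $G^*_{ab}$ is the indicator of the edge $(a,b)$.

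**Proposition 3.1.** *There is an event $\mathcal E$ of probability $1-o(1)$ such that, for all $a\ne b$ and $|\lambda|\le1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\lambda(\overline{\mathcal S}_{ab}-VG^*_{ab})-\frac{\lambda^2V}2\Big)\Big]\le n^{o(1)}. \tag{3.1}$$

*Proof of Theorem 1.1 assuming Proposition 3.1.* Fix $s\in(0,1)$, and put $D=\overline{\mathcal S}_{ab}-V/2-\log(1/p)$. For a non-edge, bound $\mathbf 1\{D>0\}$ by $e^{(1-s)D}$ and use (3.1) with $\lambda=1-s$. For an edge, bound $\mathbf 1\{D\le0\}$ by $e^{-sD}$ and use $\lambda=-s$. There are at most $n^2$ non-edges and $2n^2p$ edges. Thus, for deterministic $V_0$,
$$\mathbb E\big[|\widehat G\triangle G^*|\,\mathbf 1_{\mathcal E}\mathbf 1\{V\ge V_0\}\big]\le n^{2+o(1)}p^{1-s}e^{-s(1-s)V_0/2}. \tag{3.2}$$

Write $\ell_1=\log(n^2)$ and $\ell_2=\log(n^2p)$, and set
$$V_{\rm ex}:=2(\sqrt{\ell_1}+\sqrt{\ell_2})^2,\qquad s_*:=\frac{\sqrt{\ell_2}}{\sqrt{\ell_1}+\sqrt{\ell_2}}\in[0.4,\,0.5]. \tag{3.3}$$
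Then $\log(n^2p^{1-s_*})=s_*(1-s_*)V_{\rm ex}/2=\sqrt{\ell_1\ell_2}$. So for $s=s_*$ and $V_0=(1+\varepsilon)V_{\rm ex}$, the right side of (3.2) tends to zero.

For $V_0=2(1+\varepsilon)\log(1/p)$, take $s=\varepsilon/(2+2\varepsilon)$. The right side is then $n^{2+o(1)}p^{1+s\varepsilon/2}$. Markov's inequality gives both claims. ∎

### 3.2 Analysis of the recovery algorithm

*Proof of Proposition 3.1.* Fix $a\neq b$, and write $\mathcal S_{ab}=d^{-1}\sum_r(\xi_r+A_r)$, where
$$\xi_r:=\mathbf 1\{x_b\text{ common}\}\frac{\mathbf 1\{y_a=x_b\}-f_a(x_b)}{\hat\rho_{x_b}},\qquad A_r:=\mathbf 1\{x_b\text{ common}\}\Big(\frac{f_a(x_b)}{\hat\rho_{x_b}}-1\Big).$$
Let $\mathcal E'$ be the intersection of $\mathcal G_{\rm ED}$, all the $\mathcal G_r$, and the w.o.p. events from Lemma 2.5 used below, over all pairs $(a,b)$. It has probability $1-o(1)$.

**The drift part.** We have $|A_r|\le1/\theta$, and $A_r=O(\zeta)$ on $\mathcal G_r$. Hence $\mathbb E_rA_r^2=O(\zeta^2)$. Lemma 2.5 with $v=O(d^2/\log^{5}n)$ gives $\sum_r(A_r-\mathbb E_rA_r)=o(d)$. By Lemma 2.4(a), separating the term $u=b$,
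$$\begin{aligned}\mathbb E_rA_r&=\sum_{k\text{ common}}\Big(\frac1{\hat\rho_kd_a}\sum_{u\in \mathrm N_a}\mathbb P_r[x_u=x_b=k]-\mathbb P_r[x_b=k]\Big)\\&=C_r+(1+o(1))\,G^*_{ab}\frac{\kappa_r}d+O(\mu(\kappa_r+1)).\end{aligned}$$
Here $C_r=\sum_{k\text{ common}}(\rho_k^2/\hat\rho_k-\rho_k)$ does not depend on $(a,b)$. Put $\mathcal C=d^{-1}\sum_rC_r$. By (2.2), on $\mathcal E'$,
$$d^{-1}\sum_rA_r=\mathcal C+VG^*_{ab}+o(\log n). \tag{3.4}$$

**The martingale part.** We have $\mathbb E[\xi_r\mid\mathcal F_r]=0$. On $\mathcal G_r$,
$$\mathbb E[\xi_r^2\mid\mathcal F_r]\le(1+O(\zeta))Y_r+O(\zeta),\qquad Y_r:=\mathbf 1\{x_b\text{ common}\}(1/\rho_{x_b}-1).$$
Since $\mathbb E_rY_r=(1+o(1))\kappa_r$, (2.2) and (2.3) show that on $\mathcal E'$,
$$\mathcal V:=d^{-2}\sum_r\mathbb E[\xi_r^2\mid\mathcal F_r]\le V+o(\log n).$$
Also $|\xi_r|/d\le\log^{-10}n$. A second-order expansion of each conditional moment generating function therefore gives
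$$\mathbb E\exp\Big(\frac\lambda d\sum_r\xi_r-(1+\zeta)\frac{\lambda^2\mathcal V}2\Big)\le1 .$$
Together with (3.4), this proves (3.1) with $\mathcal E'$ in place of $\mathcal E$ and $\mathcal S_{ab}-\mathcal C$ in place of $\overline{\mathcal S}_{ab}$.

**The median.** Fix $\alpha>0$, and apply the bound just proved with $\lambda=\pm\min\{1,\alpha/(2B)\}$. Since $V\le2B\log n$, every non-edge satisfies $\mathbb P[\mathcal E',\,|\mathcal S_{ab}-\mathcal C|>\alpha\log n]=o(1)$, uniformly. Edges form a vanishing fraction of all pairs. So w.h.p. the median is within $\alpha\log n$ of $\mathcal C$. Let $\alpha\to0$ slowly, and intersect this event with $\mathcal E'$ to obtain $\mathcal E$. ∎

## 4 Proof of Theorem 1.2

The event $\{\mathsf H\le(1-\varepsilon)\mathsf H_{\rm ex}\}$ is determined by the data. A maximizer of the posterior thus has the largest probability of being correct on this event. It suffices to show that, on this event and up to probability $o(1)$, deleting some edge of $G^*$ strictly increases the posterior.

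For an edge $e=(a,b)$ and any round $r$, let $K_{e,r}:=d_af_a(x_b)\ge1$. The likelihood ratio of $G^*\setminus\{e\}$ to $G^*$ in that round is
$$\Lambda_{e,r}:=\frac{d_a}{d_a-1}\Big(1-\frac{\mathbf 1\{y_a=x_b\}}{K_{e,r}}\Big).$$
The initialization rule contributes the same factor to both likelihoods. The posterior ratio is therefore
$$\frac{1-p}p\prod_{r\le N}\Lambda_{e,r}. \tag{4.1}$$
We have $\mathbb E[\Lambda_{e,r}\mid\mathcal F_r]=1$ and $|\Lambda_{e,r}-1|\le1/K_{e,r}$ almost surely. (If $K_{e,r}=d_a$, then $\Lambda_{e,r}=1$.) Factors belonging to edges with different tails are independent given $\mathcal F_r$. For edges $e=(a,b)$ and $e'=(a,b')$, direct calculation gives
$$c_r(e,e'):=\operatorname{Cov}(\Lambda_{e,r},\Lambda_{e',r}\mid\mathcal F_r)=\frac1{(d_a-1)^2}\Big(\frac{\mathbf 1\{x_b=x_{b'}\}}{f_a(x_b)}-1\Big). \tag{4.2}$$
Write $v_{e,r}:=c_r(e,e)$.

**Proposition 4.1.** *There is a deterministic $\alpha_n\to0$ such that w.h.p., for all $j\le N$ and all distinct edges $e,e'$ with the same tail,*
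$$\sum_{r\le j}v_{e,r}\le V+\alpha_n\log n,\qquad\sum_{r\le j}\frac{v_{e,r}}{K_{e,r}}\le\alpha_n\log n,\qquad\sum_{r\le j}c_r(e,e')\le\alpha_n\log n. \tag{4.3}$$

*Proof of Theorem 1.2 assuming Proposition 4.1.* Replace the first bound in (4.3) by $\sum_{r\le j}v_{e,r}\le(1-\varepsilon/2)V_{\rm ex}$. Let $\tau\in\{0,\dots,N\}$ be maximal such that the three resulting bounds hold for all $j\le\tau$ and all $e,e'$. Then $\{r\le\tau\}\in\mathcal F_r$, and
$$\mathbb P[\mathsf H\le(1-\varepsilon)\mathsf H_{\rm ex},\ \tau<N]=o(1). \tag{4.4}$$
For $u\in(0,1]$, define
$$Z_e:=\prod_{r\le\tau}\Lambda_{e,r},\qquad V_e:=\sum_{r\le\tau}v_{e,r},\qquad W_e(u):=\prod_{r\le\tau}\frac{\Lambda_{e,r}^u}{\mathbb E[\Lambda_{e,r}^u\mid\mathcal F_r]} .$$
Each $W_e(u)$ has mean one. Uniformly for $w\in[-1,1]$, we have $(1+w)^u=1+uw-\frac{u(1-u)}2w^2+O(|w|^3)$. Since $v_{e,r}=O(1/(dK_{e,r}))$, it follows that
$$-\log\mathbb E[\Lambda_{e,r}^u\mid\mathcal F_r]=\tfrac{u(1-u)}2v_{e,r}+O(v_{e,r}/K_{e,r}).$$
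By the definition of $\tau$,
$$\log W_e(u)=u\log Z_e+\tfrac{u(1-u)}2V_e+o(\log n). \tag{4.5}$$

**The tilted measure.** Put $s=s_*$, $W_e=W_e(s)$ and $h=\varepsilon\delta/100$. Let $\mathbb Q_e$ have density $W_e$ with respect to $\mathbb P$. Under $\mathbb Q_e$, both ratios $W_e(s\pm h)/W_e$ have mean at most one. Their logarithms are thus at most $\sqrt{\log n}$ with $\mathbb Q_e$-probability $1-o(1)$. By (4.5), these logarithms equal
$$\pm h\big(\log Z_e+(\tfrac12-s)V_e\big)-\tfrac{h^2}2V_e+o(\log n).$$
Since $V_e\le V_{\rm ex}\le16\log n$, the event
$$\mathcal A_e:=\big\{|\log Z_e+(\tfrac12-s)V_e|\le9h\log n\big\}$$
has $\mathbb Q_e$-probability $1-o(1)$, uniformly in $e$.

From (3.3), $s^2V_{\rm ex}/2=\log(n^2p)$ and $(\frac12-s)V_{\rm ex}=\log(1/p)$. On $\mathcal A_e$, (4.5) gives $\log W_e\le s^2V_e/2+9h\log n$. Using $V_e\le(1-\varepsilon/2)V_{\rm ex}$, we conclude that on $\mathcal A_e$,
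$$W_e\le n^{-\varepsilon/4}\cdot n^2p,\qquad Z_e\ge n^{\varepsilon\delta/4}p. \tag{4.6}$$

**The second moment.** If $e,e'$ have different tails, then $\mathbb E[W_eW_{e'}]=1$. Suppose instead that they are distinct and have the same tail. Denote the $r$-th factor of $W_e$ by $w_{e,r}$. The expansion above shows that $w_{e,r}-1-s(\Lambda_{e,r}-1)$ has conditional $L^2$-norm $O(\sqrt{v_{e,r}}/K_{e,r})$. Hence
$$\mathbb E[w_{e,r}w_{e',r}\mid\mathcal F_r]=1+s^2c_r(e,e')+O\Big(\sqrt{v_{e,r}v_{e',r}}\,\big(K_{e,r}^{-1}+K_{e',r}^{-1}\big)\Big).$$
By Cauchy–Schwarz and the definition of $\tau$, the product of these quantities over $r\le\tau$ is deterministically at most $n^{o(1)}$. Dividing $W_eW_{e'}$ by this product gives a variable of mean one. Therefore $\mathbb E[W_eW_{e'}]\le n^{o(1)}$.

Let $\mathcal W:=|G^*|^{-1}\sum_{e\in G^*}W_e\mathbf 1_{\mathcal A_e}$, so that $\mathbb E\mathcal W=1-o(1)$. Only an $O(1/n)$ fraction of pairs of edges share a tail. Using (4.6) for the diagonal terms, we obtain
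$$\mathbb E\mathcal W^2\le1+n^{-1+o(1)}+O(n^{-\varepsilon/4}).$$
So w.h.p. $\mathcal W>0$, which means that some $\mathcal A_e$ occurs. If also $\tau=N$, then (4.6) makes the posterior ratio (4.1) larger than one. With (4.4), this proves the theorem. ∎

### 4.1 Proof of Proposition 4.1

By (4.2) and (2.1), irregular rounds contribute $O(p\log n)=o(1)$ to each sum in (4.3). For a regular round and $b,b'\in \mathrm N_a$, possibly equal, let
$$U_r:=\frac{\mathbf 1\{x_b\text{ rare}\}}{f_a(x_b)},\qquad U_r':=\sum_{k\text{ common}}\frac{\mathbf 1\{x_b=x_{b'}=k\}}{\rho_k}.$$
Both lie in $[0,2d]$. On $\mathcal G_r$, for a constant $C$,
$$(d_a-1)^2c_r(e,e')\le U_r+(1+C\zeta)U_r'-1. \tag{4.7}$$
By Lemma 2.4, $\mathbb E_rU_r=O(\sigma_r)$ and
$$\mathbb E_rU_r'\le\begin{cases}(1+O(n^{-10}))(\kappa_r+1),&b=b',\\ 1+O(\mu(\kappa_r+1)),&b\ne b'.\end{cases}$$
W.h.p., $\mathcal G_{\rm ED}$ and all the $\mathcal G_r$ hold, and (2.3) holds for $U_r$ and $U_r'$ for all triples $(a,b,b')$. Summing (4.7), and using (2.2) and $\zeta N=o(d^2)$, gives the first and third bounds in (4.3).

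If $x_b$ is common, then $K_{e,r}\ge\frac12\log^{10}n$ on $\mathcal G_r$. Hence
$$\frac{v_{e,r}}{K_{e,r}}\le\frac{U_r}{(d_a-1)^2}+\frac{2v_{e,r}}{\log^{10}n}.$$
Since $\sum_rU_r=o(d^2\log n)$, the second bound follows from the first. ∎

## 5 Proof of Theorem 1.3

In this section $G^*$ is random again. Lemma 2.3 implies that
$$\tfrac12n^2p\,\mathbb EV=\tfrac np\,\mathbb E\mathsf H+o(n^2p\log n). \tag{5.1}$$

**Proposition 5.1.** *We have $I(G^*;\mathbf X)\le\frac12n^2p\,\mathbb EV+o(n^2p\log n)$.*

*Proof of Theorem 1.3 assuming Proposition 5.1.* Fix $\alpha\in(0,1)$, and put $\gamma:=\max\{2(1+\alpha)\log(1/p)-V,\,0\}$. This is a function of $\mathbf X$. For every ordered pair $e$ of distinct vertices, reveal
$$Y_e=\sqrt\gamma\,G^*_e+\chi_e,$$
where the $\chi_e$ are standard Gaussians, independent of each other and of $(G^*,\mathbf X)$.

Integrating out $\chi_e$ shows that (3.1) remains true with $\overline{\mathcal S}_e+\sqrt\gamma\,Y_e$ in place of $\overline{\mathcal S}_e$ and $V+\gamma$ in place of $V$. We always have $V+\gamma\ge2(1+\alpha)\log(1/p)$. The proof of Theorem 1.1 therefore gives an almost-exact estimator $G'$ based on $(\mathbf X,\mathbf Y)$. Replace $G'$ by the empty graph if it has more than $2n^2p$ edges. Then $\mathbb E|G'\triangle G^*|=o(n^2p)$.

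By subadditivity and concavity of entropy, $G'\triangle G^*$ has entropy $o(n^2p\log(1/p))$. The entropy of $G^*$ is $(1+o(1))n^2p\log(1/p)$. Hence
$$I(G^*;\mathbf X)+I(G^*;\mathbf Y\mid\mathbf X)\ge(1-o(1))\,n^2p\log(1/p). \tag{5.2}$$

Let $\overline G_e=\mathbb E[G^*_e\mid\mathbf X]$. Given $\mathbf X$, use the Gaussian law with mean $\sqrt\gamma\,\overline G$ and identity covariance as a reference law for $\mathbf Y$. This gives
$$I(G^*;\mathbf Y\mid\mathbf X)\le\tfrac12\mathbb E\Big[\gamma\sum_e\overline G_e(1-\overline G_e)\Big]. \tag{5.3}$$
By hypothesis, $V\le2(1-\varepsilon)\log(1/p)$ w.h.p. Since $|G^*|$ is concentrated and $V,\gamma=O(\log n)$,
$$\mathbb E\Big[\gamma\sum_e\overline G_e\Big]=\mathbb E[\gamma|G^*|]=n^2p\big(2(1+\alpha)\log(1/p)-\mathbb EV+o(\log n)\big).$$
Combining this with (5.2) and (5.3), we obtain
$$\Big(\tfrac12n^2p\,\mathbb EV-I(G^*;\mathbf X)\Big)+\tfrac12\mathbb E\Big[\gamma\sum_e\overline G_e^2\Big]\le(\alpha+o(1))\,n^2p\log(1/p). \tag{5.4}$$
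The first term is at least $-o(n^2p\log n)$ by Proposition 5.1, and the second is nonnegative. Since $\alpha$ is arbitrary, (5.1) gives (1.4).

Furthermore, $\gamma\ge2\varepsilon\log(1/p)$ outside an $\mathbf X$-measurable event $F$ of probability $o(1)$. On that event, $\mathbb E[\mathbf 1_F\sum_e\overline G_e^2]\le\mathbb E[\mathbf 1_F|G^*|]=o(n^2p)$. Thus (5.4) yields $\mathbb E\sum_e\overline G_e^2\le(\alpha/\varepsilon+o(1))n^2p$ for every $\alpha$. By Cauchy–Schwarz,
$$\mathbb E|\widetilde G\cap G^*|=\mathbb E\sum_{e\in\widetilde G}\overline G_e\le\Big(\mathbb E|\widetilde G|\cdot\mathbb E\sum_e\overline G_e^2\Big)^{1/2}=o(n^2p).\qquad∎$$

### 5.1 Proof of Proposition 5.1

Let $\mathbb P_G$ be the law of the data given $G^*=G$. For every fixed law $\mathbb Q$, we have $I(G^*;\mathbf X)\le\mathbb E\,\mathrm{KL}(\mathbb P_{G^*}\|\mathbb Q)$.

Let $\mathcal N$ be the set of probability vectors on $[n]$ whose entries are positive multiples of $n^{-11}$. Then $|\mathcal N|\le n^{11n}$. For $\nu\in\mathcal N$, define $\mathbb Q_\nu$ using the given initialization rule and the following dynamics. In each round, every vertex independently samples $v\sim\nu$. It adopts $z_v$ if the round is regular, and $x_v$ otherwise. Let $\mathbb Q$ be the average of the $\mathbb Q_\nu$. Then, for every $\nu$,
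$$\mathrm{KL}(\mathbb P_G\|\mathbb Q)\le11n\log n+\mathrm{KL}(\mathbb P_G\|\mathbb Q_\nu).$$
In the chain rule for the last divergence, each vertex contributes at most $11\log n$ per round. Inadmissible graphs therefore contribute $o(1)$ to the expectation. By (2.1), irregular rounds contribute $o(n^2p)$.

For admissible $G$, choose $\nu$ with $\nu(v)=(1+O(n^{-10}))\pi(v)$ for all $v$. Define
$$g(w):=(1+w)\log(1+w)-w,\qquad\text{so that}\quad 0\le g(w)\le w^2,\quad g(w)=\tfrac12w^2+O(|w|^3) \tag{5.5}$$
for $w\ge-1$. In a regular round, vertex $a$ contributes the expectation of
$$\sum_k\rho_k\,g\big(f_a(k)/\rho_k-1\big)+O(n^{-10}).$$

For common $k$, Lemma 2.4(a,b) bounds the $\mathbb E_r$-expectation of the summand by $(1+o(1))(1-\rho_k)/(2d)+O(\mu)$. For rare $k$, the summand is at most $(f_a(k)-\rho_k)^2/\rho_k$, and also at most $f_a(k)\log(2n)+\rho_k$. Its expectation is thus $O(\min\{1/d,\rho_k\log n\})$.

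The regular rounds contribute in total at most
$$n\,\mathbb E\sum_r\Big((1+o(1))\frac{\kappa_r}{2d}+O\Big(\frac{\sigma_r}d+\mu(\kappa_r+1)\Big)\Big)=\tfrac12nd\,\mathbb EV+o(nd\log n),$$
by Lemma 2.3. Averaging over $G$ completes the proof. ∎

## Appendix A. On admissibility

*Proof of Lemma 2.2.* By Chernoff's bound, w.o.p. all degrees are within $\sqrt d\log n$ of $d$, and condition (ii) holds.

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. For independent centered $n\times n$ matrices $Z_i$ of norm at most one, with $\|\sum\mathbb EZ_iZ_i^\top\|\le v$ and $\|\sum\mathbb EZ_i^\top Z_i\|\le v$, it states that
$$\mathbb P\big[\|\textstyle\sum Z_i\|\ge u\big]\le2n\exp\big(-u^2/(2v+2u/3)\big).$$
Apply it to the centered entries of the adjacency matrix $A$, with $v=d$. This gives $\|A-pJ\|=O(\sqrt d\log n)$ w.o.p. Since
$$P-J/n=\operatorname{diag}(1/d_a)(A-pJ)+\operatorname{diag}(d/d_a-1)J/n,$$
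we get $\|P-J/n\|=O(\log n/\sqrt d)=o(n^{-1/5})$. So $G^*$ is admissible w.o.p.

(a) If a row vector $w$ has sum zero, so does $wP=w(P-J/n)$. Hence $\|\nu P^j-\pi\|_2\le2n^{-j/5}$ for every probability vector $\nu$. The column sums of $P$, and thus those of $P^{60}$, are $1+O(n^{-1/5})$. Taking $\nu$ uniform and $j=60$ gives the estimate for $\pi$. Taking $\nu$ to be a point mass gives the estimate for $P^j$.

(b) By stationarity, $\Delta_k=\sum_a\pi(a)(\mathbf 1\{y_a=k\}-f_a(k))$. This is a sum of independent centered terms. Put $\psi(v)=\mathbf 1\{x_v=k\}$. Then
$$\mathbb E\Delta_k^2=\frac{1+O(n^{-1/5})}n\sum_a\pi(a)f_a(k)(1-f_a(k))=\frac{1+O(n^{-1/5})}n\big(\rho_k(1-\rho_k)-\operatorname{Var}_\pi(P\psi)\big).$$
The vectors $P\psi$ and $(P-J/n)(\psi-\rho_k)$ differ by a constant. By (a) and condition (iii), $\operatorname{Var}_\pi(P\psi)\le4n^{-2/5}\rho_k(1-\rho_k)$. This proves the variance estimate.

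The summands are bounded by $2/n$, so $\mathbb E\Delta_k^4\le3(\mathbb E\Delta_k^2)^2+4n^{-2}\mathbb E\Delta_k^2$. The last claim follows, because $\rho_k\ge1/(2n)$ whenever $k$ is present.

(c) By (b), the expectation of $1-\sum_k\rho_k^2$ is multiplied by at most $1-1/(2n)$ in each round. Before consensus, this quantity is at least $1/(2n)$. The probability of no consensus at time $t$ is thus at most $2ne^{-t/(2n)}$. ∎

## Appendix B. Deferred proofs from Section 2

### B.1 Proof of Lemma 2.3

Let $\eta_0=1/(d\log n)$. For $\eta\in\{\eta_0,\theta\}$ and any configuration $\mathbf x$, with $\rho_k=\rho_k(\mathbf x)$ in this proof, set
$$\Phi_\eta(\mathbf x):=\sum_k\big(\eta\log\eta-(\rho_k+\eta)\log(\rho_k+\eta)\big),\qquad R_\eta(\mathbf x):=\sum_k\frac{\rho_k(1-\rho_k)}{\rho_k+\eta}.$$
Note that $R_\eta\le n$ and $\sum_k\rho_k/(\rho_k+\eta)\le R_\eta+1$.

**Comparison with $H$.** The $k$-th term of $\Phi_\eta$, divided by $\rho_k$, equals
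$$\log\frac1{\rho_k+\eta}-\frac\eta{\rho_k}\log\Big(1+\frac{\rho_k}\eta\Big).$$
If $\rho_k\ge d^{-1/2}$, this is $\log(1/\rho_k)+o(1)$. Otherwise it is $\log\min\{1/\rho_k,d\}+O(\log\log n)$, and the main term is at least $\frac12\log d$. With Lemma 2.2(a), we obtain, uniformly in $\mathbf x$,
$$|\Phi_\eta(\mathbf x)-H(\mathbf x)|\le o(1)\cdot(1+H(\mathbf x)). \tag{B.1}$$

**One round.** Let $g$ be as in (5.5), and put $\lambda_k=\log\frac{1+\eta}{\rho_k+\eta}$. Since $\sum_k\Delta_k=0$,
$$\Phi_\eta(\mathbf x)-\Phi_\eta(\mathbf y)=-\sum_k\lambda_k\Delta_k+\sum_k(\rho_k+\eta)\,g\Big(\frac{\Delta_k}{\rho_k+\eta}\Big). \tag{B.2}$$
Lemma 2.2(b) gives $\mathbb E|\Delta_k|^3=O((\rho_k/n)^{3/2})$. Also $\sqrt{\rho_k/n}/(\rho_k+\eta)\le(n\eta)^{-1/2}\le\sqrt{p\log n}$. Hence, for some constant $c>0$,
$$\mathbb E[\Phi_\eta(\mathbf x)-\Phi_\eta(\mathbf y)\mid\mathbf x]=\frac{R_\eta(\mathbf x)}{2n}+O\Big(\frac{R_\eta(\mathbf x)+1}{n^{1+c}}\Big). \tag{B.3}$$

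Up to an additive constant, $\sum_k\lambda_k\Delta_k$ equals $\sum_a\pi(a)\lambda_{y_a}$. Its variance is at most $\frac2n\sum_k\rho_k\lambda_k^2\le2R_\eta/n$, where we used $\log^2w\le w-1$ for $w\ge1$. The second sum in (B.2) has $L^2$-norm at most
$$\sum_k\frac{\|\Delta_k\|_4^2}{\rho_k+\eta}=O\Big(\frac{R_\eta+1}n\Big).$$
So (B.2) has conditional variance $O(R_\eta/n+n^{-2})$.

**Summation.** Let $\mathcal R_\eta$ be the sum of $R_\eta$ over the inputs of all rounds. Since $N/n^{1+c}=o(\mathsf L)$,
$$\sum_m\big(\Phi_\eta(\mathbf x_m^{(0)})-\Phi_\eta(\mathbf x_m^{(T)})\big)=\frac{1+o(1)}{2n}\mathcal R_\eta+o(\mathsf L)+\mathcal M.$$
Here $\mathcal M$ is a sum of martingale differences, with $\mathbb E\mathcal M^2=O(\mathbb E\mathcal R_\eta/n+N/n^2)$.

Take expectations and use (B.1) and (1.3). This gives $\mathbb E\mathcal R_\eta=O(n\mathsf L)$ and $\mathbb E\sum_mH(\mathbf x_m^{(T)})=O(\mathsf L)$. In particular, $\mathbb E|\mathcal M|=O(\sqrt{\mathsf L})=o(\mathsf L)$. A second use of (B.1) yields
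$$\mathbb E|\mathcal R_\eta-2n\mathsf H|=o(n\mathsf L)\qquad\text{for both values of }\eta. \tag{B.4}$$

**Rare opinions.** Every term of
$$R_{\eta_0}-R_\theta=\sum_k\frac{\rho_k(1-\rho_k)}{\rho_k+\eta_0}\cdot\frac{\theta-\eta_0}{\rho_k+\theta}$$
is nonnegative. A rare opinion has $\rho_k\le2\theta$, so its term is at least a constant times $\min\{1,\rho_k/\eta_0\}$. Thus $\sigma=O(R_{\eta_0}-R_\theta)$, and (B.4) proves the claim about $\sigma_r$.

A common opinion has $\eta_0/\rho_k=o(1)$. Hence $|\kappa-R_{\eta_0}|\le\sigma+o(1)R_{\eta_0}$. Finally, the reference configurations are exactly the inputs of all but the last $t_*$ rounds of each trajectory. Since $\kappa\le d$, omitting those rounds changes the sum of $\kappa$ by at most $t_*Md=o(d^2)$. The claim about $\kappa_r$ now follows from (B.4). ∎

### B.2 Proof of Lemma 2.4

(a) The first estimate follows from duality and Lemma 2.2(a). Let $(w_j)$ and $(w'_j)$ be independent walks from $u$ and $v$. Making the second follow the first after they meet, we get
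$$\big|\mathbb P_r[x_u=x_v=k]-\mathbb P_r[x_u=k]\,\mathbb P_r[x_v=k]\big|\le\sum_{j=1}^{t_*}\mathbb P\big[w_j=w'_j,\ z_{w_{t_*}}=k\big].$$
By conditions (i) and (ii), walks at distinct vertices meet in the next step with probability $O(\mu)$. If $j\le60$, then $\mathbb P[w_j=w'_j]=O(\mu)$, and the remaining steps end at opinion $k$ with conditional probability at most $2\rho_k$. If $j>60$, then $w'_j$ takes each value with probability at most $2/n$, independently of the first walk. In both cases the summand is $O(\mu\rho_k)$. The formula for $f_a(k)$ follows by expanding the square.

(b) This is the iteration used in [DHS25, Lemma 4.5]. For $0\le j\le t_*$, let
$$Z_j:=\sum_uP^{t_*+1-j}(a,u)\,\mathbf 1\{x_{m,u}^{(t-t_*+j)}=k\}.$$
Then $Z_0=(1+O(n^{-10}))\rho_k$ and $Z_{t_*}=f_a(k)$. Given the past, $Z_{j+1}$ has mean $Z_j$ and is a sum of independent variables in $[0,2/d]$. If $Z_j\ge\theta/2$, Chernoff's bound shows that $|Z_{j+1}-Z_j|>\zeta Z_j$ has conditional probability at most
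$$2e^{-\zeta^2d\theta/12}=2e^{-(\log n)^2/12}.$$
Iterate $t_*$ times, and take a union bound over $a$ and common $k$.

(c) Fix $k$, and let $K'=|\{u\in \mathrm N_a\setminus\{b\}:x_u=k\}|$. By (a) and $d\mu=o(1)$, this variable has mean at least $d\rho_k/2$ and variance $O(d\rho_k)$. Chebyshev's inequality gives
$$\mathbb E_r\frac1{1+K'}=O\Big(\min\Big\{1,\frac1{d\rho_k}\Big\}\Big).$$

The indicators of opinion $k$ can be generated from independent uniform variables: a vertex takes opinion $k$ when its uniform variable is below the current frequency of $k$ in its out-neighborhood. All these indicators are then decreasing functions of the uniform variables. By Harris's inequality [Har60], an increasing and a decreasing function of independent variables have nonpositive covariance. Therefore
$$\mathbb E_r\frac{d_a\mathbf 1\{x_b=k\}}{1+K'}\le d_a\,\mathbb P_r[x_b=k]\,\mathbb E_r\frac1{1+K'}=O(\min\{d\rho_k,1\}).$$
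On $\{x_b=k\}$ we have $1/f_a(x_b)=d_a/(1+K')$. Summing over rare $k$ proves (c). ∎

### B.3 Proof of Lemma 2.5

Split the regular rounds according to $t\bmod t_*$. Within a class, the input of each round is observed no later than the reference configuration of the next. The variables $Y_r-\mathbb E_rY_r$ in a class are therefore martingale differences, bounded by $2b$.

By Freedman's inequality [Fre75], such a martingale reaches absolute value $u$ while its predictable quadratic variation is at most $v$ with probability at most $2\exp(-u^2/(2v+4bu))$. Take $u=(\sqrt v\log n+b\log^2n)/t_*$, and sum over the classes. ∎

## Appendix C. Proofs of the corollaries

*Proof of Corollary 1.4.* Put $q'=\min\{q,d\}$. Every configuration with opinions in $[q]$ has $H\le\log q'$. So $\mathsf H\le M\log q'$, and (1.3) holds whenever $M\log q'=O(\mathsf L)$. Theorems 1.2 and 1.3 give (ii).

For independent uniform opinions, Chernoff's bound shows that w.o.p. all initial frequencies are at most $(1+o(1))/q'$. If $M\log q'=O(\mathsf L)$, it follows that $\mathsf H=(1+o(1))M\log q'$ w.h.p., and Theorem 1.1 gives (i).

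It remains to discard surplus data. Note that $\mathsf H_{\rm part}\le\mathsf H_{\rm ex}\le8\mathsf L$. If $\log q'\le20\mathsf L$, keep only the first $\min\{M,\lceil20\mathsf L/\log q'\rceil\}$ trajectories. Otherwise keep one trajectory, and merge the opinions into $\lceil e^{19\mathsf L}\rceil$ groups of sizes as equal as possible. The merged process is a voter model that satisfies (1.3) and has $\mathsf H=(19+o(1))\mathsf L$ w.h.p. ∎

*Proof of Corollary 1.5.* Here $H(\mathbf x^{(0)})=\log d\sim\frac12\log n$, so (1.3) holds. Also
$$\mathsf H_{\rm part}\sim\tfrac12c^2\log n,\qquad\mathsf H_{\rm ex}\sim\tfrac12(2+\sqrt3)^2c^2\log n .$$
This proves (i) and (ii). For $T=\lfloor n^\beta\rfloor$, it suffices to show that $H(\mathbf x^{(T)})/\log n\to1-\beta$ in probability on admissible graphs, since then $\mathsf H/\log n\to\beta-\frac12$.

Jensen's inequality gives
$$-\log\Big(\frac1d+\sum_k\hat\rho_k^2\Big)\le H\le\log\sum_k\min\{1,d\hat\rho_k\}\le\log(R_{\eta_0}+1)+O(1). \tag{C.1}$$
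By Lemma 2.2(b), $\mathbb E\sum_k\rho_k(\mathbf x^{(T)})^2\le2(T+1)/n$. As $1/d\ll T/n$, Markov's inequality and (C.1) give $H(\mathbf x^{(T)})\ge(1-\beta-o(1))\log n$ w.h.p.

For the other direction, recall that $\mathbb E\mathcal R_{\eta_0}=O(n\log n)$. So some deterministic $t<T$ has $\mathbb ER_{\eta_0}(\mathbf x^{(t)})=O(n\log n/T)$. By (C.1) and concavity, $\mathbb EH(\mathbf x^{(t)})\le(1-\beta+o(1))\log n$. By (B.3), $\mathbb E\Phi_{\eta_0}$ increases by at most $o(1)$ between times $t$ and $T\le n$. Thus (B.1) gives $\mathbb EH(\mathbf x^{(T)})\le(1-\beta+o(1))\log n$. Since $H\ge0$, this and the lower bound imply the required convergence. ∎
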